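# The Bandwidth Cost of Second-Moment Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

SM3 saves memory by sharing accumulators over a fixed cover of the parameters. We ask how much an optimizer would gain from unlimited storage, enough to learn any cover, if it could read only $B$ bits of that storage per step. We study online convex optimization on the $d$-dimensional cube against adaptive adversaries, for projected gradient methods whose step sizes are computed from gradient magnitudes alone. Suppose the per-coordinate bounds on the accumulated squared gradients take $r$ distinct values in an unknown arrangement. For every fixed $r\ge2$, large $d/B$ and long enough horizon, we prove that every such method loses a factor $\Omega\big((d/B)^{(r-1)/(2r)}\big)$ against Adagrad's guarantee. On fixed-point gradients, a randomized algorithm attains this factor up to logarithms. The optimal exponents are therefore $1/4,\,1/3,\,3/8,\dots$, and they tend to $1/2$. For deterministic methods of this kind the exponent is $1/2$ already when $r=2$.

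## 1 Introduction

Adagrad [6] keeps one accumulator per parameter, which is expensive for large models. The SM3 algorithm of Anil, Gupta, Koren and Singer [1] keeps one accumulator per set in a *cover* of the parameters. Its guarantee is close to Adagrad's when the cover fits an *activation pattern*, a grouping of the parameters whose gradients have similar magnitudes. The cover is fixed in advance and usually consists of rows and columns, so it costs nothing to store or consult.

If the pattern is unknown, one could learn it and keep it in a large, slow memory off the accelerator. The scarce resource is then the number of bits read per step. Anil et al. already suggest that fewer memory accesses may explain SM3's shorter step time. We ask how far its guarantee can be improved when storage is free and only the reads are limited.

We answer this for *second-moment methods*, which take projected gradient steps with coordinate step sizes computed from gradient magnitudes. Such a method may be randomized and may use unlimited storage and computation. It does not use momentum, and its step sizes do not depend on gradient signs or on the weights. The domain is the cube and the adversary may be adaptive. The table gives the optimal ratio of regret to Adagrad's bound when $B$ bits are read per step and the accumulated squared gradients have $r$ scales, in the sense of Section 2.

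| Number of scales | Randomized | Deterministic |
|---|---|---|
| $2$ | $(d/B)^{1/4}$ | $(d/B)^{1/2}$ |
| $3$ | $(d/B)^{1/3}$ | $(d/B)^{1/2}$ |
| fixed $r\ge 2$ | $(d/B)^{(r-1)/(2r)}$ | $(d/B)^{1/2}$ |
| unrestricted | $(d/B)^{1/2}$ | $(d/B)^{1/2}$ |

Each entry is tight up to logarithmic factors and, for fixed $r$, a constant depending on $r$. The lower bounds hold for all horizons above a polynomial in $d/B$. The upper bounds assume fixed-point gradients and at least polylogarithmic $B$.

With two scales, our algorithm thus halves the exponent of SM3, for any fixed cover, with the same order of memory accesses. With logarithmically many scales, unlimited storage gains at most logarithmic factors over a method whose entire state has $B$ bits. The lower bounds hold even if the storage is told the activation pattern in advance.

### 1.1 Related work

Other ways of shrinking second-moment state include Adafactor [20], extreme tensoring [4], Subset-Norm [15] and Sketchy [7]. Sharing a step size within each of $k$ equal blocks loses at most $O(\sqrt{d/k})$ against Adagrad, by Cauchy–Schwarz. We improve on this polynomially for every fixed number of scales, using $O(k)$ accesses per step. ZeRO-Offload [18] and ZenFlow [10] move optimizer state off the accelerator, but transfer a number of words per step that is linear in $d$.

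Lower bounds for non-adaptive or coordinate-constant step sizes appear in [5, 12]. Hu, Shah and Huang [9] bound the error in a single update when second moments are encoded continuously in few dimensions. Lower bounds in terms of total memory are known for convex optimization [11, 13] and for prediction with experts [16]. These results do not cover an optimizer with unlimited storage, and we know of no earlier bound relating state reads to Adagrad's regret.

We use several known ideas. Reddi, Kale and Kumar [17] showed that Adam can drift the wrong way because it underweights rare large gradients. Our lower bound forces a quantitative version of this effect between successive scales, for arbitrary step-size rules. It also uses an Occam-type counting bound [3], subsampling as in the margin analysis of boosting [19], and the fact that a regularized leader cannot have very negative regret [8]. Our algorithm combines the Misra–Gries summary [14] and its tail guarantee [2] with unbiased gradient sparsification [21] and the doubling trick. Returning a sketch's discarded mass to the preconditioner follows Sketchy [7], although we return its average over the coordinates.

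## 2 Preliminaries

### 2.1 Online optimization

In rounds $t=1,\dots,T$ the learner plays $w_t\in[-1,1]^d$, starting from $w_1=0$. The adversary chooses a convex loss $\ell_t$, and the learner receives $g_t\in\partial\ell_t(w_t)$. The adversary may use the past, but does not see the learner's random choices for the current or later updates. The regret is
$$
\mathrm{Reg}=\sum_{t=1}^T\ell_t(w_t)-\min_{w\in[-1,1]^d}\sum_{t=1}^T\ell_t(w).
$$
By convexity,
$$
\mathrm{Reg}\le\sum_{i=1}^d\mathrm{Reg}_i,\qquad \mathrm{Reg}_i=\sum_t g_t(i)w_t(i)+\Big|\sum_t g_t(i)\Big|, \tag{1}
$$
with equality for linear losses.

A *profile* is a vector $\alpha\in\mathbb R_+^d$, fixed in advance and unknown to the learner. An adversary *obeys* $\alpha$ if $\sum_t g_t^2(i)\le\alpha^2(i)$ for all $i$, almost surely. Projected Adagrad then has regret $O(\|\alpha\|_1)$ [6]. The number of *scales* of $\alpha$ is the number of distinct values among its entries. Since a profile is only an upper bound, values within a constant factor of each other can be merged at constant cost.

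### 2.2 Adaptive methods

Let $\Pi$ be the projection onto $[-1,1]$, and let $|g|$ be the vector of absolute values of $g$. A *second-moment method* has a random string $\omega$ and does the following in round $t$.

1. Its storage sends a binary message $M_t$, an arbitrary function of $\omega,|g_1|,\dots,|g_t|$.
2. It computes step sizes $\eta_t\in\mathbb R_+^d$, an arbitrary function of $\omega$, $t$, $|g_t|$ and $M_t$.
3. It sets $w_{t+1}(i)=\Pi\big(w_t(i)-\eta_t(i)g_t(i)\big)$ for all $i$.

The message belongs to a prefix-free set, which may depend on $\omega$, $t$ and $|g_t|$. The method has *bandwidth* $B\ge1$ if $\mathbb E\sum_t|M_t|\le BT$ on every gradient sequence under consideration, where $|M_t|$ is the length of $M_t$. It is *deterministic* if it ignores $\omega$.

The message stands for everything read from the optimizer state, including any state kept on the accelerator. Reads may be adaptive, and writes are free. For example, both variants of SM3, with projection and with $k$ accumulators of $b$ bits, have bandwidth $kb$ for any fixed cover.

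## 3 The Lower Bound

The following is our main result. We have not optimized the constants or the powers of $r$.

**Proposition 1.** *Let $r,q\ge2$ be integers and $Q=q^{r-1}$. Assume*
$$
Q\ge32,\qquad T\ge100q^{2r},\qquad d/B\ge2^{21}r^5q^r .
$$
*For every second-moment method with bandwidth $B$, there are a nonzero profile $\alpha$ with at most $r$ scales and an adaptive adversary obeying it such that*
$$
\mathbb E\,\mathrm{Reg}\ \ge\ 2^{-33}r^{-5}\sqrt Q\;\|\alpha\|_1 .
$$
*The losses are linear, and their gradient entries are integers of absolute value at most $Q$.*

Suppose $d/B$ is large and $T\ge(d/B)^2$. For fixed $r$, the largest admissible $q$ gives the ratio $\Omega_r\big((d/B)^{(r-1)/(2r)}\big)$. For $q=2$, the largest admissible $r$ gives $\Omega\big(\sqrt{d/B}\,/\log^8(d/B)\big)$.

The proof uses hidden nested sets $U_0\supseteq\dots\supseteq U_{r-1}$. A round of type $j$ has gradient entries of magnitude $q^j$ on $U_j$. The lightest coordinates need large step sizes in rounds of type $0$. The messages are too short to single out $U_1$, so $U_1$ also receives those step sizes. It must then receive them in rounds of type $1$ as well, or the adversary can play the two types against each other. This repeats up to $U_{r-1}$, where such step sizes are too large.

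We first state two elementary facts, proved in Appendix A. The first says that a short message cannot avoid a random set.

**Claim 2.** *Let $U'$ contain each element of a finite set $U$ independently with probability $1/q$. Assign a vector $f_M\in[0,1]^U$ to each string $M$ in a fixed prefix-free set. For any random $M$ in that set, which may depend on $U'$, and any $\delta>0$,*
$$
\mathbb E\sum_{i\in U'}f_M(i)\ \ge\ \frac1q\,\mathbb E\sum_{i\in U}f_M(i)-\frac{\delta|U|}{2q}-\frac{\mathbb E|M|}{\delta}.
$$

The second says that a weakly biased walk cannot cancel an outward drift with a few long steps, because those steps add too much noise.

**Claim 3.** *Fix $z_1\in[0,2]$ and $u_1,\dots,u_L\ge0$, and let $z_{s+1}$ be the projection of $z_s+\xi_su_s$ onto $[0,2]$. The $\xi_s$ are independent signs, with mean $a$ on a set $A$ of rounds, mean $-b$ on a disjoint set $A'$, and mean $0$ elsewhere. Suppose*
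$$
0\le a,b\le\tfrac1{16},\qquad 0<\Delta\le2^{-11},\qquad 0<\delta\le1,\qquad \rho>0,\qquad 48^2b\Delta\le\delta\rho .
$$
*Put*
$$
X=\min\Big\{\Delta,\ a\sum_{s\in A}\min\{u_s,\rho\}\Big\},\qquad
Y=\min\Big\{\Delta,\ b\sum_{s\in A'}\min\{u_s,\rho\}\Big\}.
$$
*Then $\mathbb E z_{L+1}\ge(X-Y-\delta\Delta)/128$.*

**Proof of Proposition 1.** Draw independent *levels* $\lambda(i)\in\{0,\dots,r-1\}$ with $\Pr[\lambda(i)\ge j]=q^{-j}$. Let
$$
U_j=\{i:\lambda(i)\ge j\},\qquad m_j=\mathbb E|U_j|=dq^{-j}.
$$
Independently, draw i.i.d. uniform *types* $J_t\in\{0,\dots,r-1\}$, and set $|g_t|=q^{J_t}\mathbf 1_{U_{J_t}}$. Whatever the signs, the gradients obey $\alpha(i)=q^{\lambda(i)}\sqrt T$, and
$$
\mathbb E\|\alpha\|_1\le rd\sqrt T. \tag{2}
$$

The step lengths $u_t(i)=\eta_t(i)|g_t(i)|$ do not depend on the signs. Steps 1 and 3 below describe $r$ rules for choosing signs. Any sign that a rule leaves unspecified is an independent fair coin, and a coordinate with only fair signs has $\mathbb E\,\mathrm{Reg}_i\ge0$. Let $R$ be the largest expected regret among these rules, averaged also over the levels, and write $\varepsilon=R/(d\sqrt{QT})$.

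Set
$$
\delta=\frac1{40r},\qquad \rho=\sqrt{Q/T},\qquad H=\frac{\sqrt{QT}}8,\qquad L=rq^r,\qquad \Theta_j=8\rho q^{j+1}.
$$
Then $L\le T/2$, $1/H\le\rho/4$ and $\Theta_0=L/(rH)$. For $L<t\le T$, define the window $W_t=\{t-L,\dots,t-1\}$ and the *score*
$$
\phi_{j,t}(i)=\min\Big\{1,\ \frac1{\Theta_j}\sum_{s\in W_t:\,J_s=j}\min\{u_s(i),\rho\}\Big\}.
$$
Let $\phi_j(i)$ be its average over these $t$, and put
$$
F_j=\frac1{m_j}\,\mathbb E\sum_{i\in U_j}\phi_j(i),\qquad
G_j=\frac1{m_j}\,\mathbb E\sum_{i\in U_j}\phi_{j-1}(i).
$$
These numbers are the same under every sign rule. A window contains $L/r$ rounds of each type in expectation, so
$$
F_{r-1}\le\frac{\rho L}{r\Theta_{r-1}}=\frac18. \tag{3}
$$

*Step 1: light coordinates must move.* We show that
$$
F_0\ge\frac38-8r\varepsilon. \tag{4}
$$
Apply the following rule to each coordinate $i$ of level $0$, whose index we omit. Its gradient is nonzero only in rounds of type $0$. Let $\theta_t=\sum_{s<t}g_s$ and $e_t=w_t+\theta_t/H$. In a round of type $0$ with $|\theta_t|<H$, play $g_t=1$ if $e_t\ge0$ and $g_t=-1$ otherwise. Once $|\theta_t|\ge H$, play the sign of $\theta_t$ in all rounds of type $0$.

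Let $\tau$ be the first $t\le T+1$ with $|\theta_t|\ge H$, or $T+1$ if there is none. Let $N$ count the rounds of type $0$ before $\tau$. We have $\sum_{t<\tau}g_t\theta_t=(\theta_\tau^2-N)/2$. Each later round of type $0$ adds $g_tw_t+1\ge0$ to the regret. Hence
$$
\mathrm{Reg}_i\ \ge\sum_{t<\tau:\,J_t=0}|e_t|+|\theta_\tau|-\frac{\theta_\tau^2-N}{2H}.
$$
If $|\theta_\tau|\ge H$, then $|\theta_\tau|<H+1$ and $N\ge1$, which gives $\mathrm{Reg}_i\ge H/2$.

Otherwise $\tau=T+1$ and $\mathrm{Reg}_i\ge\sum_{t:J_t=0}|e_t|$. Call a round of type $0$ *bad* if $|e_t|>\rho/4$. There are at most $4\mathrm{Reg}_i/\rho$ bad rounds. Every round of type $0$ satisfies
$$
|e_{t+1}|\ge g_te_{t+1}\ge|e_t|+1/H-u_t,
$$
and other rounds leave $e_t$ unchanged. Put $y_t=\min\{|e_t|,\rho/2\}$. In a bad round, $y_{t+1}\ge y_t-\min\{u_t,\rho\}$. In any other round of type $0$ we have $y_t+1/H\le\rho/2$, and so
$$
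y_{t+1}\ge y_t+1/H-\min\{u_t,\rho\}.
$$
Suppose $W_t$ contains $n_t$ rounds of type $0$, of which $n_t'$ are bad. Summing over the window gives
$$
\sum_{s\in W_t:\,J_s=0}\min\{u_s,\rho\}\ge\frac{n_t-n_t'}H-\frac\rho2 .
$$
Divide by $\Theta_0$ and average over $t$. Each bad round lies in at most $L$ windows, so
$$
\phi_0(i)\ \ge\ \frac1{T-L}\sum_{t>L}\min\Big\{1,\frac{rn_t}L\Big\}-\frac1{32}-\frac{8r\,\mathrm{Reg}_i}{\sqrt{QT}} .
$$
This also holds when $\mathrm{Reg}_i\ge H/2$, since the right side is then negative.

The variable $rn_t/L$ has mean $1$ and standard deviation at most $\sqrt{r/L}\le1/8$. Thus $\mathbb E\min\{1,rn_t/L\}\ge7/8$. The levels are independent of the types, and at least $d/2$ coordinates have level $0$ in expectation. Summing over these coordinates proves (4).

*Step 2: movement passes to the next set.* We show that
$$
G_{j+1}\ge F_j-3\delta\qquad(0\le j\le r-2). \tag{5}
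$$
Fix $t$. Form a set $\Omega$ by keeping each round of type $j$ in $W_t$ independently with probability $\pi=\min\{1,\rho/(\delta^2\Theta_j)\}$. Define
$$
\hat\phi(i)=\min\Big\{1,\ \frac1{\pi\Theta_j}\sum_{s\in\Omega}\min\{u_s(i),\rho\}\Big\}.
$$
Write $S$ and $\hat S$ for the second arguments of the outer minima in $\phi_{j,t}(i)$ and $\hat\phi(i)$. Over the choice of $\Omega$, the variable $\hat S$ has mean $S$ and variance at most $\delta^2S$. Therefore
$$
\mathbb E_\Omega\big|\hat\phi(i)-\phi_{j,t}(i)\big|\le\frac{\mathbb E_\Omega|\hat S-S|}{\max\{1,S\}}\le\delta. \tag{6}
$$

Now condition on $\omega$, the types, $\Omega$ and $U_0,\dots,U_j$. The set $U_{j+1}$ contains each element of $U_j$ independently with probability $1/q$. Every round in $\Omega$ has the same known magnitude vector $q^j\mathbf 1_{U_j}$. So $\hat\phi$ is a function of the concatenation of the messages $M_s$ for $s\in\Omega$, and these concatenations form a prefix-free set.

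Apply Claim 2, remove the conditioning, and average over $t$. The average expected length of the concatenation is at most $\pi LBT/(T-L)\le2\pi LB$. Using (6) on both sides and dividing by $m_{j+1}$ gives
$$
G_{j+1}\ \ge\ F_j-2\delta-\frac\delta2-\frac{2\pi LB}{\delta m_{j+1}}
\ \ge\ F_j-\frac{5\delta}2-\frac{LB}{4\delta^3d}.
$$
The last term is at most $\delta/2$, because $L/(2\delta^4)\le2^{21}r^5q^r\le d/B$. This proves (5).

*Step 3: movement passes to the next type.* We show that
$$
F_j\ge G_j-2\delta-2^{30}r^3\varepsilon\qquad(1\le j\le r-1). \tag{7}
$$
Set
$$
b=\frac1{48}\sqrt{\delta\rho/\Theta_j},\qquad a=(1-\delta)qb,\qquad\Delta=b\Theta_j .
$$
Then $a,b\le1/48$ and $48^2b\Delta=\delta\rho$. Also $\Delta^2\le\delta Qq^r/(288T)\le2^{-22}$.

For each $i\in U_j$, play $g_t(i)=-\xi_t(i)|g_t(i)|$. Given the levels and types, the signs $\xi_t(i)$ are independent, with mean $a$ if $J_t=j-1$, mean $-b$ if $J_t=j$, and mean $0$ otherwise. Given only the levels, $g_t(i)$ is independent of $w_t(i)$ and has mean
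$$
\frac{bq^j-aq^{j-1}}r=\frac{\delta bq^j}r .
$$
Put $z_t(i)=w_t(i)+1\ge0$. Comparing with the point $-1$ gives
$$
R\ \ge\ \frac{\delta bq^j}r\ \mathbb E\sum_{i\in U_j}\sum_{t>L}z_t(i).
$$

Condition on $\omega$, the levels, the types and the signs before $W_t$. The step lengths are now fixed, and Claim 3 applies to $W_t$. In its notation, $X\ge(1-\delta)\Delta\,\phi_{j-1,t}(i)$ and $Y=\Delta\,\phi_{j,t}(i)$. So the conditional mean of $z_t(i)$ is at least $\Delta\big(\phi_{j-1,t}(i)-\phi_{j,t}(i)-2\delta\big)/128$. It follows that
$$
R\ \ge\ \frac{\delta^2\rho\,d\,(T-L)}{48^2\cdot128\,r}\,(G_j-F_j-2\delta).
$$
Since $\rho(T-L)\ge\sqrt{QT}/2$ and $2\cdot48^2\cdot128\cdot40^2\le2^{30}$, this proves (7).

*Step 4: conclusion.* Chaining (3), (4), (5) and (7) yields
$$
\frac18\ \ge\ \frac38-8r\varepsilon-(r-1)\big(5\delta+2^{30}r^3\varepsilon\big)\ \ge\ \frac14-2^{30}r^4\varepsilon .
$$
Thus $\varepsilon\ge2^{-33}r^{-4}$. By (2), one of the rules has expected regret at least $2^{-33}r^{-5}\sqrt Q\;\mathbb E\|\alpha\|_1$. Some fixed choice of levels then satisfies the stated inequality. ∎

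### 3.1 Deterministic methods

A randomized method can skip most rounds and make up for them with longer steps, which is why the proof above needs windows. A deterministic method cannot, because the adversary knows which rounds it will skip.

**Proposition 4.** *Let $q\ge32$ be an integer, and assume $T\ge100q^4$ and $d/B\ge2^{14}q$. For every deterministic second-moment method with bandwidth $B$, there is a sequence of linear losses obeying a nonzero profile $\alpha$ with at most two scales such that*
$$
\mathrm{Reg}\ge2^{-36}\sqrt q\;\|\alpha\|_1 .
$$
*The gradient entries are integers of absolute value at most $q$.*

The proof is in Appendix A. The largest admissible $q$ gives the ratio $\Omega(\sqrt{d/B})$ whenever $d/B$ is large and $T\ge(d/B)^4$.

## 4 The Paged Algorithm

We now show that these exponents are attained. The algorithm splits the coordinates at random into *pages* and keeps a table of $O(k)$ words for each page. In each round it reads one table and updates only that page. More pages allow more heavy coordinates to have their own accumulators, but they also increase the variance of the updates.

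The table of a page $I$ holds a vector $c\in\mathbb R_+^I$ with at most $2k$ nonzero entries and a scalar $\mu$. Both start at zero.

> **TABLE**, on input $v\in\mathbb R^I$:
>
> 1. For $i\in I$, set $x(i)=c(i)+v^2(i)$ and $h(i)=\sqrt{x(i)+\mu/|I|}$.
> 2. For $i\in I$, update $w(i)\gets\Pi\big(w(i)-v(i)/h(i)\big)$, where $0/0=0$.
> 3. Let $\tau$ be the $(2k+1)$-st largest entry of $x$, or $0$ if $|I|\le2k$.
> 4. Set $c(i)\gets(x(i)-\tau)_+$ for $i\in I$, and $\mu\gets\mu+\sum_{i\in I}\min\{x(i),\tau\}$.

The *potential* of the table is $\Phi=\sum_{i\in I}\sqrt{c(i)+\mu/|I|}$.

The number of pages is chosen by a doubling trick. Let $\kappa=\lceil\log_2(8d)\rceil$ and assume $2\kappa\le k\le d$. Let $P_{\max}$ be the power of two in $[4d/k,8d/k)$. To *open a phase* with $P$ pages, draw a fresh $\kappa$-wise independent uniform hash $[d]\to[P]$, take its fibers as the pages, and reset all tables. The weights are kept. The variable $\Psi$ holds the sum of the potentials of the current tables, each of which may be rounded up by a factor of at most two.

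> **PAGED**, with parameter $k$:
>
> Wait for the first nonzero gradient $g$. Set $\Lambda=\|g\|_1$, $P=1$ and $\Gamma=0$, and open a phase. In that round and each later round $t$:
>
> 1. Set $\Gamma\gets\Gamma+\|g_t\|_1^2$.
> 2. While $P\Gamma>\Lambda^2$ or $\Psi>\Lambda$: replace $(\Lambda,P)$ by $(\Lambda,2P)$ if $P<P_{\max}$ and by $(2\Lambda,1)$ otherwise, and open a new phase.
> 3. Draw one of the $P$ pages uniformly. Run its TABLE on the restriction of $Pg_t$ to that page, and update $\Psi$.

PAGED is a second-moment method. Suppose the gradient entries are integers of absolute value at most $\bar g$, as fixed-point numbers are after scaling. A nonzero potential is then at least $1$, so it can be rounded up to an integer. Every stored quantity is now an integer bounded by a polynomial in $d$, $T$ and $\bar g$. The hash is a random polynomial with $\kappa$ coefficients in $\mathbb F_{2^\kappa}$, truncated to $\log_2P$ bits. Tables carry a phase number, so resetting them needs no accesses. Each round therefore reads and writes $O(k\log(dT\bar g))$ bits of state in the worst case.

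For real $m$, let $\alpha_{>m}$ be $\alpha$ with its $\lfloor m\rfloor$ largest entries removed.

**Proposition 5.** *Let $2\kappa\le k\le d$. For convex losses chosen by any adaptive adversary obeying $\alpha$, PAGED satisfies*
$$
\mathbb E\,\mathrm{Reg}\ \le\ C\log\frac{2d}k\cdot\min_{k\le m\le d}\sqrt{\frac mk}\,\Big(\|\alpha\|_1+\sqrt d\,\|\alpha_{>m}\|_2\Big),
$$
*where $C$ is an absolute constant. In particular, if $\alpha$ has at most $r$ scales, then*
$$
\mathbb E\,\mathrm{Reg}\ \le\ 2C\log\frac{2d}k\cdot\Big(\frac dk\Big)^{\frac{r-1}{2r}}\|\alpha\|_1 .
$$

The algorithm needs no knowledge of $r$, $\alpha$ or $T$. Taking $k$ of order $B/\log(dT\bar g)$ matches Proposition 1 up to logarithmic factors for each fixed $r$.

We first state the properties of a single table, proved in Appendix A.

**Claim 6.** *Run a new table on inputs $v_1,\dots,v_n$, from any starting weights, and let $\gamma(i)=\sum_tv_t^2(i)$. Its potential never decreases, and the final value $\Phi$ satisfies:*

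- *(a) $\sum_tv_t\cdot w_t+\|\sum_tv_t\|_1\le5\Phi$;*
- *(b) $\sum_{i\in I}\sqrt{\gamma(i)}\le2\Phi$;*
- *(c) $\Phi\le\sum_{i\in I}\sqrt{\gamma(i)}+\sqrt{2|I|\sum_{i\in I\setminus S}\gamma(i)}$ for every $S\subseteq I$ with $|S|\le k$.*

This already gives the deterministic upper bound. Run one table with $I=[d]$ on the true gradients, and let $S$ index the $k$ largest entries of $\alpha$. Since $\|\alpha_{>k}\|_2^2\le\|\alpha\|_1^2/k$, the regret is at most $5\big(1+\sqrt{2d/k}\big)\|\alpha\|_1$ for every profile. The whole state has $O(k)$ words.

**Proof of Proposition 5.** Let $v_t$ equal $Pg_t$ on the page drawn in round $t$ and zero elsewhere. Given everything before that draw, $v_t$ has mean $g_t$.

Any bounded scalar martingale differences $\zeta_t$ satisfy $\mathbb E|\sum_t\zeta_t|\le5\,\mathbb E(\sum_t\zeta_t^2)^{1/2}$. To see this, feed them to a table with one coordinate and take expectations in Claim 6(a). Applying this to each coordinate of $v_t-g_t$ and using (1), we get
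$$
\mathbb E\,\mathrm{Reg}\ \le\ 5\|\alpha\|_1+\mathbb E\Big[\sum_tv_t\cdot w_t+\Big\|\sum_tv_t\Big\|_1+5\sum_i\Big(\sum_tv_t^2(i)\Big)^{1/2}\Big].
$$
The bracket is at most the sum of the corresponding expressions over the phases.

Consider a phase with parameters $(\Lambda,P)$, and let $v$ be its last input, or $0$ if it has none. Before that input the potentials sum to at most $\Lambda$. By Claim 6(a) and (b), the phase contributes at most $15\Lambda+7\|v\|_1$.

Whether a round belongs to this phase is decided before its page is drawn, and the conditional mean of $\|v_t\|_1^2$ is at most $P\|g_t\|_1^2$. The test in line 2 keeps the sum of these bounds at most $\Lambda^2$. Hence $\mathbb E\|v\|_1\le\Lambda$, conditionally on the history when the phase opens.

Each value of $\Lambda$ is used by at most $1+\log_2P_{\max}$ phases. Writing $\Lambda_T$ for the final value, we obtain
$$
\mathbb E\,\mathrm{Reg}\le5\|\alpha\|_1+44(1+\log_2P_{\max})\,\mathbb E\Lambda_T. \tag{8}
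$$

Fix $m\in[k,d]$. Let $S$ index the $\lfloor m\rfloor$ largest entries of $\alpha$, and let $P$ be the power of two in $[4m/k,8m/k)$. Put
$$
K=\sqrt P\,\big(\|\alpha\|_1+\sqrt{2d}\,\|\alpha_{>m}\|_2\big).
$$
We claim that a phase with $P$ pages and $\Lambda\ge16K$ is closed by line 2 with probability at most $1/4$, conditionally on any history at its opening.

Minkowski's inequality gives $\Gamma\le\|\alpha\|_1^2$, so the test $P\Gamma>\Lambda^2$ never closes this phase. A given page contains at least $k$ elements of $S$ with probability at most
$$
\binom{|S|}{\kappa}P^{-\kappa}\Big/\binom k\kappa\ \le\ \Big(\frac{2|S|}{Pk}\Big)^\kappa\le2^{-\kappa}.
$$
Since $P\le d$, with probability at least $7/8$ no page does. On that event, Claim 6(c) and Cauchy–Schwarz over the pages show that throughout the phase
$$
\Psi\le2\Big(\sum_i\sqrt{\gamma(i)}+\sqrt{2d\sum_{i\notin S}\gamma(i)}\Big),
$$
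where $\gamma(i)$ is the sum of $v_t^2(i)$ over the phase. As $\mathbb E\gamma(i)\le P\alpha^2(i)$, the right side has expectation at most $2K$. It exceeds $\Lambda$ with probability at most $1/8$, which proves the claim.

The initial $\Lambda$ is at most $K$, so its first doubling that reaches $16K$ is at most $32K$. Each further doubling requires closing a phase of the kind just considered. Therefore
$$
\mathbb E\Lambda_T\le32K\sum_{s\ge0}2^s4^{-s}=64K .
$$
Together with (8), this proves the first bound.

For the second bound, sort $\alpha$ in decreasing order and put $q=(d/k)^{1/r}$. At most $r-1$ indices $n<d$ have $\alpha(n)>\alpha(n+1)$. So one of the $r$ open intervals $(kq^s,kq^{s+1})$, $0\le s<r$, contains no such index. Take $m=kq^s$. For every $i>m$, at least $mq$ entries are as large as $\alpha(i)$. Thus $\alpha(i)\le\|\alpha\|_1/(mq)$, and $\|\alpha_{>m}\|_2^2\le\|\alpha\|_1^2/(mq)$. The expression being minimized is then at most
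$$
\big(q^{s/2}+q^{(r-1)/2}\big)\|\alpha\|_1\le2q^{(r-1)/2}\|\alpha\|_1. \qquad∎
$$

## 5 Discussion

**Activation patterns.** Our hard instances have a perfect activation pattern: coordinates of the same level have equal gradient magnitudes in every round. With the $r$ level sets as its cover, SM3 would coincide with Adagrad while using $r$ accumulators. The difficulty lies in looking up which coordinate belongs to which set. The proofs allow the messages to depend arbitrarily on the levels, so this cost remains after the pattern has been learned.

**Choice of covers.** Proposition 4 applies to projected SM3 with any fixed cover. Proposition 1 also applies to covers that are random, change over time, or are learned from gradient magnitudes. For an $n\times n$ matrix, the cover by rows and columns with $b$-bit accumulators loses $\Omega(\sqrt{n/b})$ on two scales. PAGED loses $O(n^{1/4}\log n)$ and also accesses $O(n)$ words of state per step. Its total storage, however, can be linear in $d$.

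**Scope.** Some restriction on the method is needed, since one that reads real-valued weights could hide its state in their low-order digits. Independence from gradient signs is a further restriction. It holds for Adagrad and SM3 as analyzed in [1], and our proofs depend on it. For randomized methods, Step 1 also uses an adaptive adversary. We do not know whether the exponents change when step sizes may depend on signs, or when a randomized method faces only oblivious adversaries.

## 6 Summary

For second-moment methods on the cube against adaptive adversaries, we determined up to logarithmic factors how the loss against Adagrad depends on the number of state bits read per step. With a fixed number $r\ge2$ of gradient scales, the optimal factor is $(d/B)^{(r-1)/(2r)}$, and randomization is necessary to reach it. With no bound on the number of scales, the factor is $\sqrt{d/B}$ however much storage is available.

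## A Omitted Proofs

### A.1 Proof of Claim 2

For $y\in[0,1]$,
$$
1-\frac1q+\frac{e^{-\delta y}}q\le\exp\Big(-\frac{\delta y}q+\frac{\delta^2}{2q}\Big).
$$
So for each fixed string $M'$, the variable
$$
Z_{M'}=\frac\delta q\sum_{i\in U}f_{M'}(i)-\delta\sum_{i\in U'}f_{M'}(i)-\frac{\delta^2|U|}{2q}
$$
satisfies $\mathbb Ee^{Z_{M'}}\le1$. For the random string $M$, Kraft's inequality gives
$$
\mathbb E\big[2^{-|M|}e^{Z_M}\big]\le\sum_{M'}2^{-|M'|}\,\mathbb Ee^{Z_{M'}}\le1 .
$$
By Jensen's inequality, $\mathbb EZ_M\le(\ln2)\,\mathbb E|M|\le\mathbb E|M|$. Divide by $\delta$. ∎

### A.2 Proof of Claim 3

Put $D=X-Y-\delta\Delta$. We may assume $D>0$. Then $Y<\Delta$, so $Y=b\sum_{s\in A'}\min\{u_s,\rho\}$.

Let $V=(48\Delta)^2$. Since $u\le\min\{u,\rho\}+u^2/\rho$, every set $E$ of rounds with $\sum_{s\in E}u_s^2\le V$ satisfies
$$
b\sum_{s\in E\cap A'}u_s\ \le\ Y+\frac{bV}\rho\ \le\ Y+\delta\Delta\ \le\ 2\Delta. \tag{9}
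$$
Let $Z_s=\sum_{n=s}^L\xi_nu_n$, with $Z_{L+1}=0$. Let $s_0$ be the largest $s$ with $\sum_{n\ge s}u_n^2>V$, or $1$ if there is none. Put $\sigma^2=\sum_{n\ge s_0}u_n^2$, which is positive.

The centered sum $\bar Z=Z_{s_0}-\mathbb EZ_{s_0}$ has variance $v\in[3\sigma^2/4,\sigma^2]$. A sign with mean $\beta$ has fourth central moment $(1-\beta^2)(1+3\beta^2)$, which is at most $3(1-\beta^2)^2$ when $|\beta|\le1/2$. Hence $\mathbb E\bar Z^4\le3v^2$, and Hölder's inequality gives $\mathbb E|\bar Z|\ge\sqrt{v/3}\ge\sigma/2$. By Cauchy–Schwarz,
$$
\frac\sigma4\le\mathbb E\bar Z_+\le\frac\sigma8+\sigma\sqrt{\Pr[\bar Z\ge\sigma/8]} .
$$
So $\bar Z\ge\sigma/8$ with probability at least $1/64$.

On this event $Z_{s_0}\ge D$. Indeed, if $\sigma^2\le V$, then $s_0=1$ and (9) gives $\mathbb EZ_1\ge D$. If $\sigma^2>V$, apply (9) to the rounds after $s_0$ and use $u_{s_0}\le\sigma$ to get
$$
Z_{s_0}\ge\frac\sigma8-b\sigma-2\Delta\ge\frac\sigma{16}-2\Delta\ge\Delta\ge D .
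$$

For $s>s_0$, (9) gives $\mathbb EZ_s\ge-2\Delta\ge-1/2$. Kolmogorov's maximal inequality, applied in reverse order of time, yields
$$
\Pr\big[\min_{s>s_0}Z_s<-1\big]\le4V\le\frac1{128}.
$$
Thus with probability at least $1/128$ we have both $Z_{s_0}\ge D$ and $Z_s\ge-1$ for all $s>s_0$.

Consider such an outcome. Projection at the lower endpoint only increases the walk. If no projection at the upper endpoint occurs from round $s_0$ on, then $z_{L+1}\ge Z_{s_0}\ge D$. Otherwise let the last one occur in round $s-1$. Then $z_{L+1}\ge2+Z_s\ge1\ge D$. Since $z_{L+1}\ge0$ always, $\mathbb Ez_{L+1}\ge D/128$. ∎

### A.3 Proof of Proposition 4

Use the construction and notation of Proposition 1 with $r=2$, so that $Q=q$ and $\delta=1/80$. Inequalities (3) and (7) do not use the bandwidth assumption and still hold. We replace the sign rule of Step 1, and define $R$ and $\varepsilon$ using the new rule and the rule of Step 3.

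The adversary draws all levels and types in advance, and so knows every $u_t(i)$. Call a round of type $0$ *fast* for $i$ if $u_t(i)\ge1/H$, and *slow* otherwise. If a coordinate of level $0$ has at least $H$ slow rounds, give it the sign $+1$ in the first $\lceil H\rceil$ of them. All other signs are fair.

Couple this coordinate with a run in which all signs are fair, whose iterates have mean zero by symmetry. Each forced round increases the distance between the two runs by at most $2/H$, and does so with probability at most $1/2$. Other rounds do not increase it. After $n$ forced rounds the iterate therefore has mean at least $-n/H$. Comparing with the point $-1$, and conditionally on the levels and types,
$$
\mathbb E\,\mathrm{Reg}_i\ \ge\sum_{n=0}^{\lceil H\rceil-1}\Big(1-\frac nH\Big)\ \ge\ \frac H2 .
$$
So the expected number of such coordinates is at most $2R/H=16\varepsilon d$.

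Let $f_t(i)$ indicate that round $t$ has type $0$ and is fast for $i$. Put
$$
\bar f_j=\frac1{m_jT}\,\mathbb E\sum_{i\in U_j}\sum_tf_t(i).
$$
Counting only coordinates of level $0$ gives
$$
\bar f_0\ \ge\ \frac12\Big(1-\frac1q\Big)-\frac HT-16\varepsilon\ \ge\ \frac{30}{64}-16\varepsilon .
$$
In a round of type $0$, the vector $f_t$ is a function of $M_t$. Apply Claim 2 to each such round, conditionally on the types, and sum. This gives
$$
\bar f_1\ \ge\ \bar f_0-\frac\delta2-\frac{qB}{\delta d}\ \ge\ \bar f_0-\delta .
$$

A fast round has $\min\{u_t(i),\rho\}/\Theta_0\ge2/L$, so $\phi_{0,t}(i)\ge\frac1L\sum_{s\in W_t}f_s(i)$. All but at most $2L$ rounds lie in exactly $L$ windows. Hence $G_1\ge\bar f_1-2L/T\ge\bar f_1-1/64$. With (3) and (7),
$$
\frac18\ \ge\ F_1\ \ge\ \frac{29}{64}-3\delta-(16+2^{33})\varepsilon ,
$$
and so $\varepsilon\ge2^{-35}$. By (2), one of the two rules has $\mathbb E\,\mathrm{Reg}\ge2^{-36}\sqrt q\;\mathbb E\|\alpha\|_1$. Some outcome of its random choices gives the required sequence. ∎

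### A.4 Proof of Claim 6

Let $h_t$ be the vector computed in line 1 on input $v_t$. Let $\hat h_t(i)=\sqrt{c(i)+\mu/|I|}$ after line 4, and set $h_0=\hat h_0=0$. Then $h_t^2(i)=\hat h_{t-1}^2(i)+v_t^2(i)$.

We first show that $\sum_i\hat h_t(i)\ge\sum_ih_t(i)$. This is immediate if $\tau=0$. Otherwise $\hat h_t>0$. Put $y(i)=\min\{x(i),\tau\}$, and let $\bar y$ be its average over $I$. Then
$$
\sum_i\big(\hat h_t(i)-h_t(i)\big)\ \ge\ \sum_i\frac{\hat h_t^2(i)-h_t^2(i)}{2\hat h_t(i)}\ =\ \sum_i\frac{\bar y-y(i)}{2\hat h_t(i)}\ \ge\ 0 .
$$
The last step is Chebyshev's sum inequality, as $y(i)$ and $\hat h_t(i)$ are both nondecreasing in $x(i)$. So the potential never decreases. Moreover, the sums $A_i=\sum_t\big(h_t(i)-\hat h_{t-1}(i)\big)$ satisfy $\sum_iA_i\le\Phi$.

When line 4 raises $\mu$ to $\mu'$, we have $\hat h_t(i)-h_t(i)\le\sqrt{\mu'/|I|}-\sqrt{\mu/|I|}$. With $\mu$ now denoting the final value, it follows that
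$$
\sum_{i,t}\big(h_t(i)-h_{t-1}(i)\big)_+\ \le\ \sum_iA_i+\sqrt{|I|\mu}\ \le\ 2\Phi. \tag{10}
$$

(a) For each coordinate and each $w^\star\in[-1,1]$, the projected step satisfies
$$
v_t(w_t-w^\star)\le\frac{h_t}2\Big((w_t-w^\star)^2-(w_{t+1}-w^\star)^2\Big)+\frac{v_t^2}{2h_t}.
$$
Squared distances are at most $4$. Summation by parts and (10) bound the first terms by $4\Phi$ in total. Since $v_t^2/(2h_t)\le h_t-\hat h_{t-1}$, the second terms sum to at most $\Phi$. Now maximize over $w^\star$ in each coordinate.

(b) We have $\gamma(i)\le2A_i\max_th_t(i)$, so $\sqrt{\gamma(i)}\le A_i+\frac12\max_th_t(i)$. Sum over $i$ and use (10).

(c) Whenever $\tau>0$, line 4 removes exactly $\tau$ from at least $2k+1$ coordinates. It thus removes at least $(k+1)\tau$ outside $S$ and at most $k\tau$ inside $S$. The total ever removed outside $S$ is at most $\sum_{i\in I\setminus S}\gamma(i)$, and so $\mu\le2\sum_{i\in I\setminus S}\gamma(i)$. Finally, $c(i)\le\gamma(i)$ and $\Phi\le\sum_i\sqrt{c(i)}+\sqrt{|I|\mu}$. ∎
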